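# A Short Decidability Proof for Finite Relations with Products and Set-Free Filters over Decidable Element Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter operator lets an SMT solver express quantification over a finite set by a quantifier-free formula. Mohamed et al. proved that constraints over finite, non-nested sets with filters and Cartesian products are decidable, provided that filter predicates contain no set terms and that element constraints together with applications of these predicates are decidable. Their proof establishes the termination, soundness and completeness of a tableau calculus. We prove the same theorem without a calculus. Discarding the values that no variable or tuple of variables denotes commutes with every set operator, and this leaves a finite search. We also shorten the proof that the problem is undecidable over linear integer arithmetic when filter predicates may mention sets.

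## I. Introduction

Database queries, software models and formal requirements often say that all members of a finite relation have some property. In the theory of finite relations supported by cvc5, such statements can be written with the filter operator $\sigma$. The term $\sigma(p,s)$ denotes the members of $s$ that satisfy $p$, so the equation $\sigma(p,s)\approx s$ says that all of them do.

Mohamed, Feng, Reynolds, Tinelli, Barrett and Chechik [1, Corollary 1] identified a decidable fragment of this theory. It has union, intersection, difference, Cartesian product and filter. Sets may not be nested, filter predicates may not contain set terms, and a solver must be available for element constraints and predicate applications. Their proof uses a calculus with eighteen rules, a termination order built from fourteen ranking functions, and a model construction for saturated branches.

We derive the theorem from a single observation. Given a model, intersect every set with the collection of values and tuples that can be written using the element variables of the input. This intersection commutes with all the set operators, so it preserves set equations. It also preserves set disequalities, once each has been given a witness. Only finitely many candidate solutions then remain.

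This paper makes the following **contributions**:

1. A short proof of the decidability theorem of [1], under the same conditions, for any number of element sorts and relations of any arity (Sections III-A and III-B).
2. A proof of undecidability over linear integer arithmetic, when filter predicates may contain set terms, that uses one filter per multiplication (Section III-C).

The appendix re-proves the correctness of the particular calculus of [1], under the same conditions. The decidability proof does not use the appendix.

### A. Related Work

The closest work is [1], to which both theorems below are due. Its calculus descends from those of Bansal et al. [2] for sets, Meng et al. [3] for relations, and Mohamed et al. [4] for filters and maps. Cristiá and Rossi decide related languages with restricted intensional sets [5] and restricted quantifiers [6], also over a decidable element theory. Their procedures are rewriting systems, which again need proofs of termination and correctness.

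Restricting a model to the values of its existential witnesses is the classical argument for $\exists^*\forall^*$ sentences, due to Bernays and Schönfinkel [7] and Ramsey [8]. Related ideas underlie the reduction of basic set constraints to equality in Zarba's notes [9], and the instantiation procedures of Bradley et al. [10] and Ge and de Moura [11]. We claim no novelty for that idea. Our contribution is to apply it directly to the fragment of [1]. An interpreted domain such as the integers cannot be shrunk, so we keep the domain and shrink only the sets. No theorem from these works is used in our proofs.

## II. Formal Preliminaries

We work in many-sorted logic with equality, written $\approx$. A theory is a class of interpretations closed under reassigning variables. The value of a term $t$ in an interpretation $\mathcal I$ is $\mathcal I(t)$. All sets of constraints are finite.

### A. A Theory of Finite Relations

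Fix an *element theory*. We call its sorts *element sorts* and its literals *element constraints*. *Data sorts* are the element sorts and the tuple sorts built from them. For a data sort $\tau$, the sort $\mathsf{Set}(\tau)$ denotes all finite sets of values of sort $\tau$. As in [1], $\mathsf{Set}$ never occurs inside another sort constructor or inside itself.

A *data term* $e$ is a term of data sort with no subterm of set sort. *Set terms* are given by

$$
s,t ::= X \mid [\,] \mid [e] \mid s\sqcup t \mid s\sqcap t \mid s\setminus t \mid s\times t \mid \sigma(p,s).
$$

These are set variables, the empty set, singletons, union, intersection, difference, product and filter. The product applies to sets of tuples and is flat: $A\times B$ consists of the concatenations $ab$ with $a\in A$ and $b\in B$. The *filter predicate* $p$ is a predicate variable or a $\lambda$-abstraction, possibly with free variables.

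A *relation constraint* is an atom $e\approx e'$, $e\in s$ or $s\approx t$, or the negation of one. The other operators of [1] are abbreviations:

- $s\sqsubseteq t$ stands for $s\approx s\sqcap t$;
- $\mathsf{set.all}(p,s)$ stands for $\sigma(p,s)\approx s$;
- $\mathsf{set.some}(p,s)$ stands for $\sigma(p,s)\not\approx[\,]$.

### B. A Normal Form

A *name* is an element variable or a tuple of names. A name is *fresh* if its variables are distinct and new. Given a set $\mathsf S$ of relation constraints and a set $\mathsf E$ of element constraints, we apply three standard steps, each of which yields an equisatisfiable problem.

1. Substitute a fresh name for each variable of tuple sort.
2. In $\mathsf S$, outside filter predicates, replace each maximal data term $e$ of element sort by a fresh variable $x$, and add $x\approx e$ to $\mathsf E$.
3. Replace each set disequality $s\not\approx t$ by $z\in(s\setminus t)\sqcup(t\setminus s)$, where $z$ is a fresh name.

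Outside filter predicates, all data terms of $\mathsf S$ are now names. Every constraint in $\mathsf S$ has one of the forms

$$
u\approx v,\qquad u\not\approx v,\qquad v\in s,\qquad v\notin s,\qquad s\approx t,
$$

where $u,v$ are names and $s,t$ are set terms.

## III. Decidability of Restricted Filter

We use the three hypotheses of [1].

**Condition 1.** Filter predicates contain no set terms.

**Condition 2.** There is an algorithm that decides whether a set of element constraints is satisfiable.

**Condition 3.** There is still such an algorithm when the set may also contain literals $p(v)$ and $\neg p(v)$, for filter predicates $p$ and names $v$.

In [1], Condition 3 refers to the literals generated by the filter rules. Those rules can generate either of $p(v)$ and $\neg p(v)$ from $v\in X$ and $Y\approx\sigma(p,X)$, so our wording assumes nothing more.

For the next two subsections, let $\mathsf S\cup\mathsf E$ be in normal form, and let $V$ be the set of free element variables of $\mathsf S$. We use only names whose variables lie in $V$. Each sort has finitely many of them.

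### A. Small Models

A value is *named* in $\mathcal I$ if it equals $\mathcal I(v)$ for some name $v$. Thus a tuple is named exactly when all its components are. We call $\mathcal I$ *small* if, for each set variable $X$ of $\mathsf S$, all members of $\mathcal I(X)$ are named.

**Lemma 1.** *Under Condition 1, if $\mathsf S\cup\mathsf E$ has a model, then it has a small model.*

*Proof.* Let $\mathcal I$ be a model and let $N$ be the set of its named values, of all sorts. Obtain $\mathcal J$ from $\mathcal I$ by setting $\mathcal J(X)=\mathcal I(X)\cap N$ for every set variable $X$. Names and element constraints keep their values, and by Condition 1 so do filter predicates. In particular, $\mathcal J$ is small.

We claim that every set term $s$ of $\mathsf S$ satisfies

$$
\mathcal J(s)=\mathcal I(s)\cap N. \tag{1}
$$

This is clear for variables and for $[\,]$, and it holds for $[v]$ because $\mathcal I(v)\in N$. The induction step is given by the identities

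$$
\begin{aligned}
(A\cap N)\circ(B\cap N)&=(A\circ B)\cap N \qquad\text{for }\circ\in\{\cup,\cap,\setminus,\times\},\\
\{a\in A\cap N\mid P(a)\}&=\{a\in A\mid P(a)\}\cap N .
\end{aligned}
$$

The identity for $\times$ holds because $ab$ is named exactly when $a$ and $b$ are. The others hold for any set $N$.

By (1), each constraint $s\approx t$ remains true in $\mathcal J$. So do the constraints $v\in s$ and $v\notin s$, since $\mathcal I(v)\in N$. The remaining constraints contain no set terms. ∎

### B. The Decision Procedure

**Theorem 1 (Decidability).** *Under Conditions 1–3, the satisfiability of sets of relation and element constraints is decidable.*

*Proof.* A *test* is an atom $x\approx y$ with $x,y\in V$ of the same sort, or an atom $p(v)$ with $p$ a filter predicate of $\mathsf S$ and $v$ a name of its argument sort. A *candidate* consists of

- a set $\Delta$ that contains, for each test, either the test or its negation; and
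- for each variable $X$ of $\mathsf S$ of sort $\mathsf{Set}(\tau)$, a set $L_X$ of names of sort $\tau$.

There are finitely many candidates, and we can list them. An interpretation $\mathcal I$ *realizes* a candidate if it satisfies $\Delta$ and $\mathcal I(X)=\{\mathcal I(v)\mid v\in L_X\}$ for each $X$.

Given a candidate, evaluate $\mathsf S$ in the ordinary way, storing sets as lists of names and starting from the lists $L_X$. Union joins two lists, and product concatenates their entries pairwise. Intersection, difference and filter delete entries. Membership and set equality are checked by comparing entries.

This computation only needs to know whether two names are equal and whether a name satisfies a filter predicate. Read both answers from $\Delta$, comparing tuples componentwise. The answers are correct in every interpretation that realizes the candidate, so the computation returns the truth value of $\mathsf S$ in every such interpretation.

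The procedure accepts if and only if, for some candidate,

$$
\mathsf S\text{ evaluates to true}\qquad\text{and}\qquad \mathsf E\cup\Delta\text{ is satisfiable}.
$$

The second check is effective by Conditions 2 and 3.

If $\mathsf S\cup\mathsf E$ is satisfiable, it has a small model by Lemma 1. That model realizes some candidate, which therefore passes both checks.

Conversely, suppose a candidate passes both checks. Take a model $\mathcal I$ of $\mathsf E\cup\Delta$ and reassign each $X$ to the finite set $\{\mathcal I(v)\mid v\in L_X\}$. By Condition 1, $\mathsf E\cup\Delta$ has no set variables, so it remains true. The new interpretation realizes the candidate and hence also satisfies $\mathsf S$. ∎

**Corollary 1.** *Under Conditions 1–3, the satisfiability of quantifier-free formulas built from relation and element constraints is decidable.*

*Proof.* Apply Theorem 1 to each disjunct of a disjunctive normal form. ∎

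The proof never changes an element domain, so these domains may be finite or infinite.

### C. Undecidability with Unrestricted Filter Predicates

Condition 1 cannot simply be dropped. As in [1], we encode multiplication by a finite set of pairs that records repeated additions. The encoding in [1] first defines a map operator by nested filters. We use one filter with a single membership atom instead.

**Theorem 2.** *Let the element theory be linear integer arithmetic. If filter predicates may be Boolean combinations of linear equations and membership atoms, then the satisfiability of sets of relation and element constraints is undecidable.*

*Proof.* By Matiyasevich's theorem [12], no algorithm decides whether a polynomial equation with integer coefficients has a solution in nonnegative integers. After introducing a variable for each subterm, the same holds for systems of linear equations and equations $x=y\cdot z$. Linear equations and nonnegativity are element constraints. Replace each equation $x=y\cdot z$ by

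$$
\langle y,x\rangle\in R,\qquad
R\approx\sigma\bigl(\lambda\langle a,b\rangle.\ (a\approx0\wedge b\approx0)\vee\langle a-1,\,b-z\rangle\in R,\ \ R\bigr),
$$

where $R$ is a fresh set variable.

If $x=yz$ and $y\ge0$, then $R=\{\langle n,nz\rangle\mid 0\le n\le y\}$ satisfies both constraints. Conversely, suppose both hold. The pairs $\langle y-n,\,x-nz\rangle$ for $n=0,1,2,\dots$ are distinct, and they stay in $R$ until one of them equals $\langle0,0\rangle$. Since $R$ is finite, one of them does. For that pair, $n=y$ and $x=yz$. ∎

## IV. Conclusion and Future Work

Under Conditions 1–3, constraints over finite, non-nested sets are decidable because restriction to named values commutes with the set operators. The resulting procedure is an exhaustive search, and we do not propose it as a replacement for the solver of [1]. Projection and map do not commute with the restriction, and cardinality is not preserved by it. Fragments with these operators need a further argument.

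## Appendix

Propositions 1–3 of [1] state that a particular calculus is terminating, sound and complete. We prove these facts here, although Theorem 1 does not need them. A count of literals replaces the ranking functions. The model construction is that of [1], with induction on terms in place of its ordering of set variables.

### A. The Calculus

Configurations are pairs $(\mathsf S,\mathsf E)$ or the symbol $\mathsf{unsat}$. The input is prepared by steps 1 and 2 of Section II-B, so set disequalities may remain. As in the completeness proof of [1], names take the place of tuple variables. We use the same convention for fresh witnesses.

Below, *entails* refers to the theory of tuples with all other symbols uninterpreted. The closure $\mathsf S^*$ consists of $\mathsf S$ and the following literals between terms of $\mathsf S$:

- the equalities and disequalities that $\mathsf S$ entails;
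- each $v\in s$ such that $\mathsf S$ contains some $v'\in s'$ and entails $v\approx v'$ and $s\approx s'$.

We separate the alternatives of a branching rule by $\parallel$. The general rules are as follows.

- *Conflict rules.* Derive $\mathsf{unsat}$ if $\mathsf E$ is unsatisfiable, or if $\mathsf S^*$ contains $t\not\approx t$, or $v\in[\,]$, or both $v\in s$ and $v\notin s$.
- *E-Ident.* For variables $x,y$ of $\mathsf S$ of the same element sort, add $x\approx y\parallel x\not\approx y$ to both $\mathsf S$ and $\mathsf E$.
- *Set Diseq.* For a set disequality $s\not\approx t$ in $\mathsf S^*$, add $z\in s,\ z\notin t\parallel z\notin s,\ z\in t$ to $\mathsf S$. The fresh name $z$ is determined by the pair $(s,t)$.

Each set term $r$ of $\mathsf S$ also has the rules in the table. Premises are looked up in $\mathsf S^*$. Predicate literals are added to $\mathsf E$, and all other conclusions to $\mathsf S$.

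| $r$ | Down rule | Up rule |
|---|---|---|
| $[u]$ | $v\in r\Rightarrow v\approx u$ | $\Rightarrow u\in r$ |
| $s\sqcup t$ | $v\in r\Rightarrow v\in s\parallel v\in t$ | $v\in s$ or $v\in t\Rightarrow v\in r$ |
| $s\sqcap t$ | $v\in r\Rightarrow v\in s,\ v\in t$ | $v\in s,\ v\in t\Rightarrow v\in r$ |
| $s\setminus t$ | $v\in r\Rightarrow v\in s,\ v\notin t$ | $v\in s\Rightarrow v\in t\parallel v\in r$ |
| $s\times t$ | $uv\in r\Rightarrow u\in s,\ v\in t$ | $u\in s,\ v\in t\Rightarrow uv\in r$ |
| $\sigma(p,s)$ | $v\in r\Rightarrow p(v),\ v\in s$ | $v\in s\Rightarrow p(v),\ v\in r\parallel\neg p(v),\ v\notin r$ |

A rule applies only if none of its alternatives is already present. Applicability is decidable by congruence closure with tuples and by Conditions 2 and 3. A derivation grows a tree by applying rules to its leaves. A configuration other than $\mathsf{unsat}$ is *saturated* if no rule applies to it.

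### B. Termination, Soundness and Completeness

**Proposition 1.** *Under Conditions 1–3, every derivation is finite. The input is unsatisfiable if all leaves of a derived tree are $\mathsf{unsat}$, and satisfiable if some leaf is saturated.*

*Proof.* *Termination.* No rule creates a set term, so only finitely many witnesses $z$ can appear, and hence only finitely many variables. Each added literal is, up to negation, $u\approx v$, $v\in s$ or $p(v)$. Its names are built from these variables, and its sorts, set terms and predicates come from the input. There are finitely many such literals. Each step along a branch either ends in $\mathsf{unsat}$ or adds a new one to $\mathsf S$ or $\mathsf E$. The trees therefore have bounded depth and, since each node has at most two children, bounded size.

*Soundness.* No conflict rule applies to a satisfiable configuration. For *Set Diseq*, a model of the premise satisfies one alternative once $z$ is assigned a value on which $s$ and $t$ differ. For every other rule, a model of the premise already satisfies one alternative, by the meaning of the operators. So a tree with a satisfiable root has a satisfiable leaf.

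*Completeness.* Let $(\mathsf S,\mathsf E)$ be saturated. Then $\mathsf E$ has a model $\mathcal I$. By *E-Ident*, $\mathsf S$ contains every equality and disequality between its element variables that is true in $\mathcal I$. Hence names $u,v$ occurring in $\mathsf S$ have the same value exactly when $u\approx v$ is in $\mathsf S^*$. Indeed, if their values agree, $\mathsf S$ equates their corresponding variables. If their values differ, $\mathsf S$ contains $x\not\approx y$ for some corresponding variables, and $u\approx v$ would give the conflict $x\not\approx x$.

For each set term $s$ of $\mathsf S$, let $M(s)=\{\mathcal I(v)\mid (v\in s)\in\mathsf S^*\}$. By the previous paragraph, every name $v$ occurring in $\mathsf S$ satisfies

$$
\mathcal I(v)\in M(s)\iff (v\in s)\in\mathsf S^*. \tag{2}
$$

Since there is no conflict, a constraint $v\notin s$ in $\mathsf S$ implies $\mathcal I(v)\notin M(s)$, and $M([\,])=\emptyset$. A constraint $s\approx t$ in $\mathsf S$ implies $M(s)=M(t)$ by the definition of $\mathsf S^*$. A constraint $s\not\approx t$ implies $M(s)\ne M(t)$ by *Set Diseq*. Thus every constraint of $\mathsf S$ holds when each set term $s$ is read as $M(s)$.

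Reassign each set variable $X$ of $\mathsf S$ to $M(X)$. By Condition 1, this affects neither $\mathsf E$ nor the filter predicates. It remains to show $M(r)=\mathcal I(r)$ by induction on the set term $r$. Variables and $[\,]$ are settled. For any other $r$, the Down rule and the induction hypothesis give $M(r)\subseteq\mathcal I(r)$.

For the reverse inclusion, take a member of $\mathcal I(r)$. By the induction hypothesis and (2), the premises of the Up rule are in $\mathsf S^*$ for a name of that member. So one of the rule's alternatives is present. For $s\setminus t$ it cannot be $v\in t$, and for $\sigma(p,s)$ it cannot contain $\neg p(v)$, because either would put the member outside $\mathcal I(r)$. In every case the alternative that is present puts the member in $M(r)$.

Therefore $\mathcal I$ satisfies $\mathsf S\cup\mathsf E$, which contains the input. ∎
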